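# Minimax Efficiency Gains of the Semiparametric Inner Envelope with Binary and Bounded Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Kang and Liu [13] extended the inner envelope beyond the normal linear model, motivated in part by binary and mixed responses. Their efficiency theory covers a fixed number $r$ of continuous responses. We study how far their model can improve on least squares when the responses lie in $[0,1]$ and $r$ grows. We assume a fixed number of bounded, non-collinear regressors and fixed positive material dimensions. We also assume that each response, given the preceding ones, falls within $x$ of each endpoint with probability at least $\delta x^a$, for a small fixed $\delta>0$. For large $r\le n$, the minimax squared error for the regression coefficient has order $(\log r)/n$ if $0\le a<1$, which includes binary responses. It has order $r^{2-2/a}/n$ if $1<a<2$, and the least squares order $r/n$ if $a>2$. At $a=1$ and $a=2$ our bounds differ by one logarithmic factor. No sparsity or smoothness is assumed. We also show that, up to probability $\epsilon$, a $k$-dimensional material subspace involves at most $\delta^{-1}k\log(4k/\epsilon)$ binary responses, and that the leading constant cannot be improved.

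## 1 Introduction

### 1.1 Background

Envelope methods [3] aim to estimate a multivariate regression more precisely than ordinary least squares (OLS). Suppose we observe $n$ independent copies of $(X,Y)$, with $p$ regressors and $r$ responses, and we want to estimate
$$\beta=\operatorname{Cov}(Y,X)\operatorname{Var}(X)^{-1}\in\mathbb R^{r\times p}.\tag{1}$$
OLS fits each response separately, so its squared error is typically of order $r/n$. An envelope model posits that a projection of $Y$, the immaterial part, is independent of $X$. The inner envelope of Su and Cook [20] also splits the remaining, material part into two pieces.

Ma, Kang and Liu [13] observed that these conditions make sense without linearity or normality, and for binary or mixed responses. They studied efficient estimation of the subspaces for fixed $r$, assuming smooth densities bounded away from zero. In their data examples, the standard errors for $\beta$ improve on OLS by an average factor of less than two.

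Two questions remain. What do the conditions imply when the responses are binary or bounded? And how large an improvement over OLS can any estimator guarantee? A parameter count suggests that the worst-case improvement is only a constant factor, since the unknown subspace has order $r$ parameters.

### 1.2 Our Contributions

We show that this count can be badly misleading. The regressors can move $Y$ only along the material subspace. When many responses sit near the ends of their ranges, a direction involving many responses leaves little room to move. We measure this effect by a boundary exponent $a$ (Assumption 2). Non-degenerate binary and ordinal responses have $a=0$, and conditional densities bounded away from zero give $a=1$.

First, we obtain the minimax risk for $\beta$ when the material dimensions are fixed and the regressors are bounded, non-collinear and fixed in number. For large $r\le n$ and a small boundary constant, the best guaranteed gain over the rate $r/n$ has order
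$$r/\log r\quad(a<1),\qquad r^{2/a-1}\quad(1<a<2),\qquad 1\quad(a>2).$$
At $a=1$ and $a=2$ we determine the gain up to a logarithmic factor. For $a<2$ our results also cover $r>n$, and one estimator attains all the upper bounds without knowing $a$.

Second, we describe the model for non-degenerate binary responses. The inner envelope is spanned by individual responses. Moreover, a material subspace of dimension $k$ can be replaced, up to probability $\epsilon$, by a selection of $O\{k\log(k/\epsilon)\}$ responses. An example shows that this is sharp.

Our work is related to several lines of research. Cook and Zhang [4] extend envelopes to general estimation problems in fixed dimension. For high-dimensional problems, Su et al. [21] assume that most rows of an envelope basis vanish, and Kwon and Zou [10] regularize the envelope likelihood. Here approximate sparsity follows from the model, and the optimal rates can be faster than that sparsity alone would give. We know of no earlier minimax rates of this kind for envelopes.

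Our proofs borrow several ideas. Boundary exponents govern the rates of linear programming estimators in nonregular regression [19], and box constraints aid recovery from random projections [6]. Our projection is arbitrary and unknown. The proof of Theorem 1 adapts contraction arguments from network reliability [8, 11] and the decomposition of linear codes in [9]. The estimator uses barycentric spanners [1], trimmed means [12, 17] and a comparison rule in the style of [7]. Lemma 3 uses inner approximations of halfspaces, as in [16].

Section 2 reviews the model and gives an example. Section 3 states the assumptions and the structural results. Section 4 gives the minimax bounds. Sections 5 and 6 discuss computation and limitations, and Section 7 contains the proofs.

## 2 Preliminaries

### 2.1 Notation

For a subspace $\mathcal M\subseteq\mathbb R^r$, let $P_{\mathcal M}$ be the orthogonal projection onto it and let $Q_{\mathcal M}=I-P_{\mathcal M}$. The standard basis is $e_1,\dots,e_r$. For an index set $J$, $y_J$ is the subvector of $y$ and $1_J=\sum_{j\in J}e_j$. We write $\|v\|_0$ for the number of nonzero entries of $v$, $\|\cdot\|_F$ for the Frobenius norm, and $\|Z\|_{L^q}=(E|Z|^q)^{1/q}$. A dyadic integer is one of $1,2,4,\dots$.

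Throughout, $n,r\ge2$. Unless stated otherwise, the constants $c,C>0$ and those implicit in $\asymp$ depend only on the quantities $p,k,a,\delta,\kappa$ introduced below.

### 2.2 Review: The Semiparametric Inner Envelope

The model of [13] has an orthogonal decomposition $\mathbb R^r=\mathcal S_1\oplus\mathcal S_2\oplus\mathcal S_3$, with dimensions $u$, $d$ and $r-u-d$, satisfying the following conditions.

**Condition 1.** $P_{\mathcal S_3}Y$ is independent of $X$.

**Condition 2.** $P_{\mathcal S_1}Y$ and $Q_{\mathcal S_1}Y$ are independent given $X$.

We call $\mathcal M_0=\mathcal S_3^\perp$ the material subspace and write $k=u+d$. In [13], $\mathcal S_3$ is taken as large as possible, and then so is the inner envelope $\mathcal S_1$. Our upper bounds do not need this maximality, and the distributions in our lower bounds satisfy it. The results therefore hold under either convention.

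### 2.3 Problem: Bounded Responses Restrict the Material Subspace

Let $X\in[0,1]$ be scalar and let $\mathcal M_0=\operatorname{span}(1_J)$, with $|J|=\ell$. In a normal linear model, $\beta$ can be any multiple of $1_J$, however large $\ell$ is.

Now let $Y\in[0,1]^r$. For $j\in J$, the difference $Y_j-\min_{i\in J}Y_i$ is a function of $P_{\mathcal S_3}Y$. Condition 1 therefore gives
$$\operatorname{Cov}(Y_j,X)=\operatorname{Cov}\Big(\min_{i\in J}Y_i,\;X\Big).\tag{2}$$
If the responses are marginally independent fair coins, the minimum has mean $2^{-\ell}$. If they are marginally independent uniforms, it has mean $1/(\ell+1)$.

Thus a direction that involves many responses carries only a small effect on each. The minimum is also much less noisy than $Y_j$, so that effect can be estimated very precisely. We extend both observations to an arbitrary, unknown subspace.

## 3 The Inner Envelope with Bounded Responses

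### 3.1 Target parameter and assumptions

Our target is $\beta$ in (1), whether or not the regression is linear.

**Assumption 1** (Regressors). $X\in[0,1]^p$ and $\operatorname{Var}(X)\succeq\kappa I_p$, with $\kappa>0$ known.

**Assumption 2** (Boundary mass). $Y\in[0,1]^r$ and, for some $a\ge0$ and $\delta>0$,
$$P(Y+v\in[0,1]^r)\le\exp\Big(-\delta\sum_{j:v_j\ne0}|v_j|^a\Big)\quad\text{for all }v\in\mathbb R^r.$$

Assumption 2 concerns only the marginal law of $Y$ and allows dependent responses. By successive conditioning, it holds if, given $Y_1,\dots,Y_{j-1}$, each of the events $\{Y_j<x\}$ and $\{Y_j>1-x\}$ has probability at least $\delta x^a$ for $0<x\le1$.

Ising and multivariate logistic models with bounded conditional log-odds satisfy it with $a=0$. Continuous responses with conditional densities at least $\delta$ satisfy it with $a=1$, also when mixed with such binary responses. This case is the analogue on the cube of the density lower bounds in [13]. Independent Beta$(a,a)$ responses satisfy it with exponent $a$. The assumption becomes weaker as $a$ increases, because only vectors with all $|v_j|\le1$ matter.

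Let $\mathcal P$ be the class of laws satisfying Assumptions 1–2 and Conditions 1–2 with given dimensions $u,d$. Define
$$\mathcal R=\inf_{\hat\beta}\sup_{P\in\mathcal P}E\|\hat\beta-\beta\|_F^2 .$$

### 3.2 Dimension reduction and response selection

**Proposition 1.** *Suppose Condition 2 holds and, with positive probability, the support of $Y$ given $X$ has convex hull $[0,1]^r$. Then $\mathcal S_1$ is spanned by standard basis vectors.*

The subspace $\mathcal S_2$ need not be a coordinate subspace, and it may involve every response. The next theorem shows that few binary responses can be involved appreciably. The other responses are unrestricted.

**Theorem 1.** *Suppose Condition 1 holds with $\dim\mathcal M_0=k\ge1$. Let $D$ index binary responses such that $P(Y_J=y)\le e^{-\delta|J|}$ for all $J\subseteq D$ and $y\in\{0,1\}^J$.*

*(i) For every $\epsilon\in(0,1)$ there are a set $T\subseteq D$ and a function $\psi$ such that*
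$$|T|\le\frac k\delta\log\frac{4k}\epsilon,\qquad P\{Y_{D\setminus T}\ne\psi(P_{\mathcal S_3}Y)\}\le\epsilon .$$

*(ii) Let $\epsilon\le1/2$ and $k/\epsilon\to\infty$. There are such laws, with $\delta=\log2$ and $\mathcal S_3$ maximal, for which the second inequality in (i) forces $|T|\ge\{1-o(1)\}\,\delta^{-1}k\log(k/\epsilon)$.*

With probability at least $1-\epsilon$, the binary responses outside $T$ thus coincide with a vector that is exactly independent of $X$. The size of $T$ does not depend on $r$. The hypothesis on $D$ follows from Assumption 2 by taking $v\in\{-1,0,1\}^r$.

## 4 Minimax Efficiency

For $a>0$ and $1\le t\le r$, put
$$\rho_a(t)=t^{1-2/a}\min\Big\{1,\frac{t\log(er/t)}n\Big\}.$$
This will be the cost of estimating an effect that is spread over $t$ responses.

### 4.1 Lower bound

**Theorem 2.** *For every $a\ge0$ there is $\delta_a>0$ such that the following hold whenever $\delta\le\delta_a$, $\kappa\le1/12$, $u,d\ge1$ and $r\ge2k+16$.*

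*(i) $\mathcal R\ge c\min\{1,(\log r)/n\}$. This holds even if all responses are required to be binary.*

*(ii) If $1<a<2$, then $\mathcal R\ge c\max_{1\le t\le r}\rho_a(t)$.*

*(iii) If $r\le n$, then $\mathcal R\ge cr/(n\log r)$ for $a=2$, and $\mathcal R\ge cr/n$ for $a>2$.*

### 4.2 An estimator based on pseudo-responses

We first generalize (2). Put $K=2k$ and fix a subspace $\mathcal M$ of dimension at most $K$. Let $z_j=P_{\mathcal M}e_j$, and set aside the indices with $z_j=0$.

Among the remaining vectors $z_j$, choose a basis of their span with the largest Gram determinant, breaking ties lexicographically. Call its index set $B_1$. Remove these indices and repeat, which gives disjoint sets $B_1,B_2,\dots$, each of size at most $K$. Let $T_t=B_1\cup\dots\cup B_t$. If $j\in B_i$, the *level* of $j$ is the dyadic $t$ with $t\le i<2t$. At most $Kt$ indices have level $t$.

For $j$ of level $t$, define the pseudo-response
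$$\phi_{\mathcal M,j}(y)=\sup_{v\in\mathcal M}\{v_j-4K\,\nu_t(y-v)\},\qquad \nu_t(y)=\max_{i\in T_t}\operatorname{dist}(y_i,[0,1]).\tag{3}$$
If $z_j=0$, put $\phi_{\mathcal M,j}=0$. Roughly, (3) measures how far $y_j$ can be lowered by moving along $\mathcal M$ while the responses in $T_t$ stay in range.

**Lemma 1.** *Suppose Assumptions 1–2 hold with $a>0$. If $j$ has level $t$, then $\phi_{\mathcal M,j}(Y)\ge0$ and $\|\phi_{\mathcal M,j}(Y)\|_{L^8}\le Ct^{-1/a}$. If Condition 1 holds and $\mathcal M\supseteq\mathcal M_0$, then for every $j$,*
$$\operatorname{Cov}(Y_j,X)=\operatorname{Cov}\{\phi_{\mathcal M,j}(Y),X\}.$$

Write $\Lambda=\operatorname{Cov}(Y,X)$ and $m_t=\lceil t\log(er/t)\rceil$. The estimator has three steps.

1. For each $\mathcal M$ and each $j$ of level $t$, cap the $n$ sample values of $\phi_{\mathcal M,j}(Y)$ at their $m_t$-th largest value, or at zero if $m_t>n$. Let row $j$ of $\hat\Lambda_{\mathcal M}$ be the sample covariance, with divisor $n$, between the capped values and $X$. Rows with $z_j=0$ are zero.

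2. Among subspaces of dimension at most $k$, choose $\hat{\mathcal M}$ to minimize, up to an additive $1/n$,
$$\Delta(\mathcal M)=\sup\{\|\hat\Lambda_{\mathcal M'}-\hat\Lambda_{\mathcal M}\|_F:\ \mathcal M'\supseteq\mathcal M,\ \dim\mathcal M'\le K\}.$$

3. Let $\tilde\Sigma$ be the sample covariance of $X$, with eigenvalues below $\kappa$ raised to $\kappa$. Set $\hat\beta=\hat\Lambda_{\hat{\mathcal M}}\tilde\Sigma^{-1}$.

The criterion $\Delta$ is semialgebraic in the data and $P_{\mathcal M}$, so $\hat{\mathcal M}$ can be chosen measurably.

**Theorem 3.** *Suppose Condition 1 holds with $\dim\mathcal M_0\le k$, and Assumptions 1–2 hold with $a>0$. Then*
$$E\|\hat\beta-\beta\|_F^2\le C\sum_{t\le r,\ t\text{ dyadic}}\rho_a(t).$$

The case $a=0$ is covered by applying the theorem with $a=1/2$.

### 4.3 Minimax rates

**Corollary 1.** *Under the hypotheses of Theorem 2,*
$$\mathcal R\asymp\begin{cases}\min\{1,(\log r)/n\},&0\le a<1,\\[2pt] r^{2-2/a}/n,&1<a<2,\ r\le n,\\[2pt] \min\big[1,\{\log(er/n)/n\}^{2/a-1}\big],&1<a<2,\ r>n,\\[2pt] r/n,&a>2,\ r\le n.\end{cases}$$
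*The estimator $\hat\beta$ attains the first three rates. For $a=1$,*
$$c\min\{1,(\log r)/n\}\le\mathcal R\le C(\log r)\log\{\min(r,n)\}/n .$$
*For $a=2$ and $r\le n$, $cr/(n\log r)\le\mathcal R\le Cr/n$.*

We make three remarks. First, the worst-case risk of OLS over $\mathcal P$ is at least $cr/n$. In the laws used for Theorem 2(i), at least $r-2k$ responses are fair coins independent of $X$, and each contributes at least $c/n$.

Second, Theorem 3 does not use Condition 2, whereas the laws in Theorem 2 satisfy it. Wherever the bounds match, the whole gain in rate comes from the immaterial subspace.

Third, Lemma 1 implies that the $j$-th largest row norm of $\beta$ is $O(j^{-1/a})$, but this sparsity does not explain the rates. For a normal mean in an $\ell_a$ ball, $0<a<2$, the minimax risk has order $\{(\log r)/n\}^{1-a/2}$ when $r\ge n\ge\log r$ [5]. At $a=1$, our rate is the square of that rate up to a logarithmic factor.

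## 5 Computational and Other Considerations

Each pseudo-response is the value of a linear program in at most $2k+1$ variables. However, we have no polynomial-time algorithm for the search over subspaces. For binary responses, a simple estimator loses only logarithmic factors. It does not use $k$, and its bound allows $k$ to grow.

**Corollary 2.** *Suppose all responses are binary, Condition 1 holds with $\dim\mathcal M_0=k\ge1$, and Assumptions 1–2 hold. Soft-threshold each entry of the sample covariance between $Y$ and $X$ at $\lambda=3\{\log(nrp)/n\}^{1/2}$, and multiply the result by $\tilde\Sigma^{-1}$. This estimator has risk at most*
$$Ck\log(kn)\log(nr)/n,$$
*where $C$ depends only on $p,\delta,\kappa$.*

## 6 Summary and Discussion

With bounded responses, the gain that a semiparametric inner envelope can guarantee depends on the mass near the ends of the response ranges. For non-degenerate binary responses and fixed $k$, the gain has order $r/\log r$. Theorem 1 shows what is being assumed in return: the model then comes close to assuming that few responses depend on the regressors.

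Our results have some limitations. We have not closed the logarithmic gaps at $a=1$ and $a=2$, and we give no sharp rates for $a\ge2$ with $r>n$. The constants in Corollary 1 depend on $k$. The results concern $\beta$ rather than the subspaces, and the response ranges must be known. Finally, the upper bounds use full independence in Condition 1, which cannot be replaced by zero correlation in our argument.

## 7 Proofs

### 7.1 Proof of Proposition 1

Fix a value of $X$ at which both the independence and the support hypothesis hold. The conditional support is $A+B$, with $A\subseteq\mathcal S_1$ and $B\subseteq\mathcal S_1^\perp$. Hence $[0,1]^r=\operatorname{conv}A+\operatorname{conv}B$.

The cube contains $0$, so both convex hulls contain $0$, and so both lie in the cube. It follows that $P_{\mathcal S_1}e_j$ and $Q_{\mathcal S_1}e_j$ are nonnegative vectors with sum $e_j$. Both are therefore multiples of $e_j$. They are orthogonal, so one is zero. Thus each $e_j$ lies in $\mathcal S_1$ or $\mathcal S_1^\perp$. ∎

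### 7.2 A family of inner envelope models

Let $f$ be either the Beta$(a,a)$ density, with a step $h\in(0,1)$, or the fair coin mass function on $\mathbb Z$, with $h=1$. In the second case, integrals below are sums. For an index set $J$, define the following functions of $y_J$:
$$f_J(y)=\prod_{j\in J}f(y_j),\qquad \mu_J(y)=\min\{f_J(y),f_J(y+h1_J)\},$$
$$g_J(y)=\frac{\mu_J(y-h1_J)-\mu_J(y)}{f_J(y)},$$
with $0/0=0$. Both terms in the numerator lie in $[0,f_J(y)]$, so $|g_J|\le1$. Put $\omega_{|J|}=\int\mu_J>0$.

Let $X$ be uniform on $[0,1]^p$. Code the binary digits of its first coordinate as independent signs $\varepsilon_1(X),\varepsilon_2(X),\dots$. For disjoint nonempty sets $J_1,\dots,J_k$ and $0<\pi\le1/2$, give $Y$ the conditional density
$$\prod_{j=1}^rf(y_j)\prod_{l=1}^k\{1+\pi\varepsilon_l(x)g_{J_l}(y)\}.\tag{4}$$

**Lemma 2.** *Under (4), the responses are marginally independent with density $f$, and*
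$$E(Y\mid X)=EY+\pi h\sum_{l=1}^k\omega_{|J_l|}\,\varepsilon_l(X)\,1_{J_l}.\tag{5}$$
*The largest subspace satisfying Condition 1 is $\mathcal S_3=\operatorname{span}(1_{J_1},\dots,1_{J_k})^\perp$. The largest subspace of $\mathcal S_3^\perp$ satisfying Condition 2 is spanned by the $1_{J_l}$ with $|J_l|=1$.*

*Proof.* For a bounded function $\psi$ of $y_J$, a change of variables gives
$$\int\psi g_Jf_J=\int\{\psi(y+h1_J)-\psi(y)\}\mu_J(y).$$
Taking $\psi=1$ shows that (4) is a density. Taking $\psi$ invariant along $1_J$, and using the conditional independence of the blocks, gives Condition 1. Taking $\psi(y)=y_j$ on the cube gives (5). Averaging (4) over the independent signs gives the marginal law.

By (5), any $b$ with $b^{\mathsf T}Y$ independent of $X$ is orthogonal to every $1_{J_l}$. Thus $\mathcal S_3$ is the largest immaterial subspace. The span of the singleton blocks satisfies Condition 2, and it contains every $e_j$ that lies in $\mathcal S_3^\perp$. Proposition 1 shows that it is the largest such subspace. ∎

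### 7.3 Proof of Theorem 1

*(i)* Put $\ell=\delta^{-1}\log(4k/\epsilon)$. The support of a subspace is the union of the supports of its vectors.

Start with $T=\emptyset$, and let $\mathcal N$ be the projection of $\mathcal M_0$ onto the coordinates in $D$. If $\mathcal N$ has a subspace of dimension $i\ge1$ whose support has fewer than $\ell i$ coordinates, move these coordinates to $T$ and project $\mathcal N$ onto the others. This lowers $\dim\mathcal N$ by at least $i$. Repeat as long as possible. At the end, $|T|\le k\ell$, and every $i$-dimensional subspace of $\mathcal N$ has support of size at least $\ell i$.

Give the coordinates in $D\setminus T$ independent exponential clocks of rate one. Let $\mathcal N_x$ consist of the vectors in $\mathcal N$ that vanish on every coordinate whose clock has rung by time $x$. No clock in the support of $\mathcal N_x$ has rung, and any such clock lowers the dimension by one when it rings. So when $\dim\mathcal N_x=i$, the dimension falls at rate at least $\ell i$.

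The function $H(x,i)=\{1+2e^{-\ell(\delta-x)}\}^i$ satisfies
$$\partial_xH(x,i)=\ell i\{H(x,i)-H(x,i-1)\}.$$
Hence $H(x,\dim\mathcal N_x)$ is a supermartingale on $[0,\delta]$, and
$$E\,3^{\dim\mathcal N_\delta}\le(1+2e^{-\ell\delta})^k\le e^{\epsilon/2}\le1+\epsilon .$$
An $i$-dimensional space contains at most $3^i$ vectors with entries in $\{-1,0,1\}$, because some $i$ coordinates determine its vectors. A given $v\in\mathcal N$ lies in $\mathcal N_\delta$ with probability $e^{-\delta\|v\|_0}$. Summing over the nonzero vectors of $\mathcal N$ with entries in $\{-1,0,1\}$, we obtain
$$\sum_v e^{-\delta\|v\|_0}\le\epsilon.\tag{6}$$

Let $\psi(w)$ be the lexicographically first value of $y_{D\setminus T}$ among the points $y$ with binary $y_D$ and $P_{\mathcal S_3}y=w$. If $\psi(P_{\mathcal S_3}Y)\ne Y_{D\setminus T}$, their difference is one of the vectors $v$ in (6). This $v$ determines $Y$ on its support, an event of probability at most $e^{-\delta\|v\|_0}$. A union bound proves (i).

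*(ii)* Put $\eta=1/\log(k/\epsilon)$ and $\ell=\lfloor\log_2\{\eta k/(2\epsilon)\}\rfloor$. Use (4) with fair coins, $r=k\ell$, and $k$ blocks of size $\ell$.

The vector $P_{\mathcal S_3}Y$ determines a block unless that block is constant. In that case its two values are equally likely, independently across blocks. Suppose $b$ blocks are not contained in $T$. The smallest possible error probability is then $1-(1-2^{-\ell})^b$. If $b\ge\eta k$, this is at least $1-e^{-2\epsilon}>\epsilon$. Therefore
$$|T|\ge(1-\eta)k\ell=\{1-o(1)\}k\log_2(k/\epsilon).\qquad∎$$

### 7.4 Proof of Theorem 2

We use two standard results.

- **Sparse packing** [18, Lemma 4.14]. If $1\le s\le r'/8$, an $r'$-element set has $N\ge2$ subsets of size $s$ whose pairwise symmetric differences have size at least $s/2$, with $\log N\ge(s/8)\log\{1+r'/(2s)\}$.
- **Birgé's form of Fano's lemma** [14, Corollary 2.18]. If $N\ge2$ laws have pairwise Kullback–Leibler divergences at most $\frac12\log N$, then every test between them errs with probability at least $1/(2e+1)$ under one of them.

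In (4), let $J_2,\dots,J_k$ be $u$ singletons and $d-1$ pairs among the first $2k$ coordinates. Let $J_1=J$ range over a packing of the other $r'=r-2k$ coordinates, with $2\le s\le r'/8$. Call the resulting laws $P_J$. By Lemma 2, their dimensions are exactly $u$ and $d$.

Assumption 1 holds because $\operatorname{Var}(X)=I_p/12$. Fair coins satisfy Assumption 2 for every $a$ if $\delta\le\log2$. Beta$(a,a)$ responses satisfy it for small $\delta$, because their distribution function is at least a constant times $x^a$ on $[0,1]$.

The slope of $\varepsilon_1(X)$ on the first regressor is $3$. By (5), for distinct $J,J'$ in the packing,
$$\|\beta_J-\beta_{J'}\|_F^2=9\pi^2h^2\omega_s^2\,|J\triangle J'|\ge4\pi^2h^2\omega_s^2s.$$
Each $P_J$ has density $1+\pi\varepsilon_1g_J\ge1/2$ with respect to the law obtained by omitting the factor $l=1$ from (4). The chi-squared divergence, and hence the Kullback–Leibler divergence, between $P_J$ and $P_{J'}$ is thus at most $8\pi^2$. Taking $\pi^2=\min\{1/4,(\log N)/(16n)\}$ in Fano's lemma gives
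$$\mathcal R\ge c\,sh^2\omega_s^2\min\{1,s\log(er/s)/n\}.\tag{7}$$

For (i), take fair coins and $s=2$. Then $h=1$ and $\omega_2=1/4$.

For (ii) and (iii), take the Beta density with $a>1$, and let $h\le1/4$. Treating the points within $2h$ of an endpoint separately, and applying the Cauchy–Schwarz inequality to $(\sqrt f)'$ elsewhere, gives
$$H^2:=\int\{\sqrt{f(y+h)}-\sqrt{f(y)}\}^2dy\le Ch^a+Ch^2\int_h^{1/2}y^{a-3}dy .$$
Hence $H^2\le1/s$ if $h$ is a small constant times $s^{-1/a}$, $(s\log s)^{-1/2}$ or $s^{-1/2}$, according as $a<2$, $a=2$ or $a>2$. The inequality $\int\min(f_1,f_2)\ge\frac12(\int\sqrt{f_1f_2})^2$ for densities then gives
$$\omega_s\ge\tfrac12(1-H^2/2)^{2s}\ge1/8 .$$
For each $t\in[1,r]$ there is an admissible $s\asymp t$, so (7) proves (ii). Taking $s\asymp r$ proves (iii). ∎

### 7.5 Proof of Lemma 1

We use the cutting lemma ([2]; [15, Theorem 6.5.3]) in the following form. Given $N$ hyperplanes in $\mathbb R^q$ and $L>1$, the space can be covered by closed convex cells with nonempty interiors, each interior meeting at most $N/L$ hyperplanes. The number of cells is bounded in terms of $q$ and $L$ alone.

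A *signed set* is a set $J$ of pairs $(i,\sigma)$, with $\sigma=\pm1$ and distinct indices $i$. Put $b_{i,+1}(y)=y_i$ and $b_{i,-1}(y)=1-y_i$.

**Lemma 3.** *Let $s$ be dyadic with $B_s\ne\emptyset$. There is a family $\mathcal J_s$ of at most $N_0(K)$ signed subsets of $T_s$, each of size at least $s/2$, such that*
$$G_s(y)=2K\max_{J\in\mathcal J_s}\min_{(i,\sigma)\in J}b_{i,\sigma}(y)$$
*satisfies*
$$|v_j|\le G_s(y)+2K\nu_s(y-v)\tag{8}$$
*for all $y\in[0,1]^r$, all $v\in\mathcal M$ and all $j$ of level at least $s$. Under Assumption 2 with $a>0$, $\|G_s(Y)\|_{L^8}\le Cs^{-1/a}$.*

*Proof.* Let $j$ have level at least $s$, and let $l\le s$. The index $j$ was available when $B_l$ was chosen. By maximality of the determinant and Cramer's rule, $z_j$ is a linear combination of $\{z_i:i\in B_l\}$ with coefficients in $[-1,1]$. Also $v_i=z_i^{\mathsf T}v$ for $v\in\mathcal M$. So if $|v_j|=1$, each of $B_1,\dots,B_s$ contains an index $i$ with $|v_i|\ge1/K$.

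For $i\in T_s$ and $\sigma=\pm1$, consider the hyperplane $\{v\in\mathcal M:\sigma v_i=c_{i,\sigma}\}$. Choose the constants $c_{i,\sigma}\in(1/(2K),1/K)$ so that these hyperplanes are distinct. There are at most $2Ks$ of them. The cutting lemma with $L=4K$ gives at most $N_0(K)$ cells, each interior meeting at most $s/2$ hyperplanes.

Associate with each cell the signed set of pairs $(i,\sigma)$, $i\in T_s$, for which $\sigma v_i\ge1/(2K)$ throughout the cell. Let $\mathcal J_s$ consist of those sets that have size at least $s/2$.

A vector with $|v_j|=1$ lies strictly beyond at least $s$ of the hyperplanes. At most $s/2$ of these meet the interior of its cell, so the signed set of that cell belongs to $\mathcal J_s$. By rescaling, every $v\in\mathcal M$ with $v_j\ne0$ has a set $J\in\mathcal J_s$ on which $\sigma v_i\ge|v_j|/(2K)$. For every $(i,\sigma)\in J$,
$$\nu_s(y-v)\ge\sigma v_i-b_{i,\sigma}(y)\ge|v_j|/(2K)-b_{i,\sigma}(y).$$
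This proves (8), which is trivial when $v_j=0$.

Finally, if $b_{i,\sigma}(Y)>x>0$ for all $(i,\sigma)\in J$, then $Y-x\sum_{(i,\sigma)\in J}\sigma e_i\in[0,1]^r$. Assumption 2 gives
$$P\{G_s(Y)>2Kx\}\le N_0(K)\exp(-\delta sx^a/2).$$
Integrating this tail bound proves the moment bound. ∎

We now prove Lemma 1. Let $j$ have level $t$ and let $y\in[0,1]^r$. Taking $v=0$ in (3) gives $\phi_{\mathcal M,j}(y)\ge0$, and (8) gives $\phi_{\mathcal M,j}(y)\le G_t(y)$. This proves the first claim.

Since $\nu_t$ is Lipschitz, $\phi_{\mathcal M,j}$ is finite and Lipschitz on all of $\mathbb R^r$. Translating $v$ in (3) shows that
$$\phi_{\mathcal M,j}(y+v)=\phi_{\mathcal M,j}(y)+v_j\quad\text{for all }v\in\mathcal M.$$
This also holds when $z_j=0$. If $\mathcal M\supseteq\mathcal M_0$, then $Y_j-\phi_{\mathcal M,j}(Y)$ is therefore a function of $P_{\mathcal S_3}Y$, and so is independent of $X$. ∎

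### 7.6 Proof of Theorem 3

We first bound the complexity of the pseudo-responses, and then the error of capped means. Let $\mathcal F_t$ be the class of all $\phi_{\mathcal M,j}$ with $\dim\mathcal M\le K$ and $j$ of level $t$, viewed as functions on $[0,1]^r$.

**Lemma 4.** *The class $\mathcal F_t$ is a union of at most $e^{Cm_t}$ subclasses. Each subclass has a function $F$ with the following properties.*

*(a) Its members satisfy $0\le\phi\le F$, and $\|F(Y)\|_{L^8}\le Ct^{-1/a}$.*

*(b) For each $\epsilon\in(0,1]$, it has a subset of size at most $\exp\{Ct\log(e/\epsilon)\}$ that approximates every member pointwise within $\epsilon F$.*

*Proof.* Sums over $s$ run over dyadic $s\le t$. Put $A=1+1/a$. For a pair $(\mathcal M,j)$, define
$$F=\sum_s(s/t)^AG_s.$$
Then $F\ge G_t\ge\phi_{\mathcal M,j}$. Lemma 3 gives $\|F(Y)\|_{L^8}\le Ct^{-1/a}\sum_s(s/t)\le Ct^{-1/a}$, which proves (a).

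Put two pairs in the same subclass if they have the same $j$, the same $T_t$ with the same levels, and the same families $\mathcal J_s$ for $s\le t$. They then have the same $F$. For each $s$, this information consists of at most $N_0(K)+1$ sets or signed sets of size at most $Ks$. Each can be chosen in at most $(2er/s)^{Ks}$ ways. The logarithm of the number of subclasses is thus at most
$$\log r+C\sum_ss\log(er/s)\le Ct\log(er/t).$$

For (b), fix a subclass. Put $U=T_t\cup\{j\}$, let $s_i$ be the level of $i\in U$, and define the norm
$$\|v_U\|_*=\max_{i\in U}(s_i/t)^A|v_i|.$$
In (3) we may restrict to those $v$ at which the objective is nonnegative. For these, (8) gives
$$4K\nu_t(y-v)\le v_j\le G_t(y)+2K\nu_t(y-v),$$
so $2K\nu_t(y-v)\le G_t(y)$. Since $\nu_s\le\nu_t$, a second use of (8) gives $|v_i|\le G_{s_i}(y)+G_t(y)$ for $i\in U$. Hence
$$\|v_U\|_*\le2F(y).\tag{9}$$

In the projection of $\mathcal M$ onto the coordinates $U$, choose a basis of maximal volume from the unit ball of $\|\cdot\|_*$. Pad it with zero columns to form a $|U|\times K$ matrix $\Theta$. By Cramer's rule, each $v_U$ equals $\Theta\alpha$ for some $\alpha$ with $\|\alpha\|_\infty\le\|v_U\|_*$.

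Let $\Theta'$ be the matrix of another pair $(\mathcal M',j)$ in the subclass. Then $\Theta'\alpha$ is the restriction to $U$ of a vector in $\mathcal M'$. The objective in (3) depends only on $v_U$ and is $(1+4K)$-Lipschitz in the maximum norm. Using (9), and then exchanging the two pairs, we get
$$|\phi_{\mathcal M,j}-\phi_{\mathcal M',j}|\le2K(1+4K)\,F\max_{i,l}|\Theta_{il}-\Theta'_{il}|.$$

The entries satisfy $|\Theta_{il}|\le(t/s_i)^A$, and at most $Ks$ indices have level $s$. This box of matrices can be divided into cubes of side $\epsilon$ whose number has logarithm at most
$$K^2\sum_ss\log\{3(t/s)^A/\epsilon\}\le Ct\log(e/\epsilon).$$
Choosing one member from each occupied cube and rescaling $\epsilon$ proves (b). ∎

Write $\mathbb P_n$ for the sample mean, and $\tilde\phi$ for $\phi$ capped as in step 1. By (b), suprema over $\mathcal F_t$ below can be taken over a countable subset.

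**Lemma 5.** *For any fixed function $w=w(X)$ with values in $[0,1]$, the variable*
$$Z_t(w)=\sup_{\phi\in\mathcal F_t}|\mathbb P_n(w\tilde\phi)-E(w\phi)|$$
*satisfies $EZ_t(w)^2\le Ct^{-2/a}\min(1,m_t/n)$.*

*Proof.* Write $m=m_t$, and let $R=Ct^{-1/a}$ be the bound in Lemma 4(a). If $m>n$, then $\tilde\phi=0$ and $Z_t(w)\le R$. Assume now that $m\le n$, and put $\tau=R\sqrt{n/m}$.

Assign each $\phi$ to one subclass, and use the corresponding $F$ to define $\phi^\circ=\phi\,1\{F\le\tau\}$. Then
$$|E\{w(\phi-\phi^\circ)\}|\le R^2/\tau=R\sqrt{m/n}.\tag{10}$$

We need two random quantities. The first is
$$V=\max_F\,n\mathbb P_n\min(F^2/\tau^2,1),$$
where the maximum is over the at most $e^{Cm}$ subclasses. For each $F$, this is a sum of independent $[0,1]$ variables with total mean at most $m$. The expectation of its exponential is at most $e^{(e-1)m}$. Hence $P(V>Cm+x)\le e^{-x}$, and $\|V\|_{L^4}\le Cm$.

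The second is $W$, the maximum over subclasses of the $m$-th largest sample value of $F$. Markov's inequality gives $P(F>x\tau)\le x^{-8}m/n$. Thus
$$P(W>x\tau)\le e^{Cm}\binom nm\Big(\frac{m}{nx^8}\Big)^m\le(Cx^{-8})^m.$$
As $m\ge1$, this probability is at most $Cx^{-8}$, and so $\|W\|_{L^4}\le C\tau$.

We now compare $\tilde\phi$ and $\phi^\circ$ on the sample. Among the points with $F\le\tau$, they differ at fewer than $m$ points, each time by at most $\tau$. There are at most $V$ points with $F>\tau$, and at these they differ by at most $W$. Therefore
$$\Big\|\sup_\phi|\mathbb P_n\{w(\tilde\phi-\phi^\circ)\}|\Big\|_{L^2}\le\frac{m\tau+\|V\|_{L^4}\|W\|_{L^4}}n\le CR\sqrt{m/n}.\tag{11}$$

Finally, the functions $w\phi^\circ$ have $L^2(\mathbb P_n)$ norms at most $\hat R=\tau\sqrt{V/n}$. By Lemma 4, their covering number $N(\epsilon)$ at radius $\epsilon\hat R$ satisfies $\log N(\epsilon)\le Cm\log(e/\epsilon)$. Dudley's bound [22, Section 2.2] states that, given the data, the supremum of their absolute Rademacher averages has $L^2$ norm at most
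$$Cn^{-1/2}\hat R\int_0^1\sqrt{1+\log N(\epsilon)}\,d\epsilon\le C\hat R\sqrt{m/n}.$$
Since $E\hat R^2\le CR^2$, symmetrization [22, Lemma 2.3.1] gives
$$\Big\|\sup_\phi|\mathbb P_n(w\phi^\circ)-E(w\phi^\circ)|\Big\|_{L^2}\le CR\sqrt{m/n}.\tag{12}$$
Adding (10), (11) and (12) proves the lemma. ∎

We can now prove Theorem 3. Let
$$\xi=\sup\{\|\hat\Lambda_{\mathcal M}-\Lambda\|_F:\ \mathcal M\supseteq\mathcal M_0,\ \dim\mathcal M\le K\}.$$
Fix such an $\mathcal M$. By Lemma 1, rows with $z_j=0$ have no error. If $j$ has level $t$, the error in entry $(j,l)$ is at most
$$Z_t(X_l)+Z_t(1)+Ct^{-1/a}|\mathbb P_nX_l-EX_l|,$$
where $X_l$ is the $l$-th regressor. This bound does not depend on $\mathcal M$, and at most $Kt$ rows have level $t$. Lemma 5 gives $E\xi^2\le C\sum_t\rho_a(t)$, with the sum over dyadic $t\le r$.

The triangle inequality gives $\Delta(\mathcal M_0)\le2\xi$, and so $\Delta(\hat{\mathcal M})\le2\xi+1/n$. The space $\hat{\mathcal M}+\mathcal M_0$ has dimension at most $K$ and contains both $\hat{\mathcal M}$ and $\mathcal M_0$. Comparing with its estimate yields
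$$\|\hat\Lambda_{\hat{\mathcal M}}-\Lambda\|_F\le\Delta(\hat{\mathcal M})+\xi\le3\xi+1/n.$$

Let $\Sigma=\operatorname{Var}(X)$. The matrix $\tilde\Sigma$ is the Frobenius projection of the sample covariance onto a convex set containing $\Sigma$. Hence $E\|\tilde\Sigma-\Sigma\|_F^2\le C/n$. For any estimator $\hat\Lambda$,
$$\|\hat\Lambda\tilde\Sigma^{-1}-\beta\|_F\le\kappa^{-1}\|\hat\Lambda-\Lambda\|_F+\kappa^{-2}\|\Lambda\|_F\|\tilde\Sigma-\Sigma\|_F.\tag{13}$$
Lemma 1 with $\mathcal M=\mathcal M_0$ gives $\|\Lambda\|_F^2\le C\sum_tt^{1-2/a}$. Since $t^{1-2/a}/n\le\rho_a(t)$, the theorem follows. ∎

### 7.7 Proof of Corollary 1

For $0<a<1$, the series $\sum t^{2-2/a}$ over dyadic $t$ converges. Thus $\sum_t\rho_a(t)\le C\min\{1,(\log r)/n\}$. The case $a=0$ follows from $a=1/2$.

For $a=1$, each term with $t\le n$ is at most $\log(er)/n$. The terms with $t>n$ sum to at most $2/n$.

For $1<a<2$, note that $t\log(er/t)$ increases on $[1,r]$. Let $t_*$ be the largest $t\in[1,r]$ at which it is at most $n$, with $t_*=1$ if there is none. Summing geometric series on either side of $t_*$ gives $\sum_t\rho_a(t)\le C\rho_a(t_*)$, which matches Theorem 2(ii). If $r\le n$, then $t_*=r$. If $r>n$, then $t_*\asymp\max\{1,n/\log(er/n)\}$ and $\rho_a(t_*)=t_*^{1-2/a}$.

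For $a\ge2$, apply (13) to the ordinary sample covariance. Its squared error is at most $Cr/n$ in expectation, and $\|\Lambda\|_F^2\le rp$.

The remaining lower bounds are those of Theorem 2. ∎

### 7.8 Proof of Corollary 2

In Theorem 1(i), $\psi(P_{\mathcal S_3}Y)$ is independent of $X$. Hence $|\Lambda_{jl}|\le\epsilon$ for $j\notin T$. Each column of $\Lambda$ thus has at most $\delta^{-1}k\log(4k/\epsilon)$ entries larger than $\epsilon$ in absolute value. For $0<x\le1$,
$$\sum_j\min(\Lambda_{jl}^2,x^2)\le\frac k\delta\int_0^x2\epsilon\log\frac{4k}\epsilon\,d\epsilon\le Ckx^2\log\frac{4k}x.\tag{14}$$
Taking $x=1$ gives $\|\Lambda\|_F^2\le Ck\log(4k)$.

Apply Hoeffding's inequality to the sample means of $Y_j$, $X_l$ and $Y_jX_l$. Outside an event of probability at most $6/(n^2rp)$, every sample covariance is within $\lambda$ of its population value. Soft thresholding then has error at most $\min(|\Lambda_{jl}|,2\lambda)$ in each entry. On the exceptional event, the total squared error is at most $rp$. Now apply (14) with $x=\min(2\lambda,1)$, followed by (13). ∎
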